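\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{myproperty}{Property}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\SGN}{SGN}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Global Finite-Time Formation Tracking for Euler--Lagrange Agents Using Binary Bearings and Their Own Velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies communication-free formation tracking for Euler--Lagrange followers in $\mathbb R^d$ whose leaders have unknown bounded velocity and acceleration. The sensing graph is undirected, the target formation is bearing localizable, and gravity and disturbances are bounded. The existing solution uses bearings, bearing rates and a regressor, and gives local convergence up to a residual position error. Here each follower measures only its own velocity and $d-1$ signs per neighbor. In the plane, this is one bit telling on which side of the desired line of sight the neighbor lies. A time-invariant law, tuned from bounds on the dynamics and the leader motion, makes the position and velocity errors exactly zero after an explicit finite time, from every initial state. Agents are treated as points: convergence needs no collision hypothesis, and separation is certified on an explicit set of initial states. If no bounds are known, a common unbounded gain schedule still gives finite-time convergence. Followers without Coriolis terms need not measure their velocities. Finally, suppose the signs are sampled with small mean period $h$, either simultaneously at both ends of each edge or by independent Poisson clocks. The position error is then ultimately $O(h^2)$, in expectation in the second case, and this order is optimal.
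\end{abstract}

\begin{IEEEkeywords}
Bearing-only formation, binary measurements, Euler--Lagrange systems, finite-time control, multi-agent systems.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{ormation} control laws differ mainly in what the agents must know about one another \cite{Oh}. Bearing-only laws ask for directions alone, so they suit vehicles that carry cameras and cannot exchange messages. Bearing rigidity \cite{ZZ1} and localizability \cite{ZZ2} describe when directions, together with the positions of some leaders, fix a formation.

Leaders with constant velocity were treated in \cite{ZLD}. For an unknown time-varying velocity, relay feedback gives exact tracking when the followers are single integrators \cite{Nguyen}. Second-order followers also need damping, although they cannot measure their velocity errors. Variable-structure designs for accelerating leaders appear in \cite{Song24,Huang}. For Euler--Lagrange (EL) followers, the design in \cite{Cheng} uses communication and relative positions.

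The closest result is due to Song, Liu and Feng \cite[Theorem~1]{SLF}. Their communication-free adaptive law for EL followers draws its damping from bearing rates. For initial states near the target, the velocity error tends to zero and the position error is ultimately bounded. The same authors later removed the restriction on the initial state for planar double integrators on graphs with a Henneberg-type subgraph, assuming that no collision occurs \cite{SLF2}. That result also uses bearing rates and leaves a residual position error.

Three difficulties stand in the way of exact and global tracking.
\begin{itemize}
\item (C1) The sign of a bearing rate acts as dry friction. It rejects the leader acceleration, but it can also hold a follower at a wrong position (Section~\ref{sec:example}).
\item (C2) Bearing rates reveal the velocity error only while the \emph{current} configuration is rigid, which may fail far from the target.
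\item (C3) A sampled sensor does not deliver exact rates, and agents that do not communicate may sample at different times.
\end{itemize}

We address them by discarding the bearing rates. Each follower instead produces damping by filtering its own input. The results below assume an undirected graph, a localizable target, the usual EL bounds, bounded gravity and disturbances, and bounded leader velocity and acceleration. Table~\ref{tab} places them among earlier work.

1) Theorem~\ref{thm:main} replaces the local practical tracking of \cite{SLF} by exact tracking in finite time from every initial state, in every dimension $d\ge2$. A follower uses $d-1$ signs per neighbor and its own velocity. It needs no bearing rate, regressor or position measurement, and its input can be bounded independently of the initial state. Collisions do not affect convergence, but we exclude them only on an explicit set of initial states.

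2) The gains of Theorem~\ref{thm:main} depend on bounds for the model and the leader speed, which the law of \cite{SLF} does not use. Corollary~\ref{cor:unknown} needs no known bound, not even on the leader acceleration, at the price of a common unbounded gain schedule. Corollary~\ref{cor:novel} shows that the signs alone suffice when there are no Coriolis terms.

3) Theorem~\ref{thm:sampled} treats sampled signs with small mean period $h$. It covers simultaneous readings at the two ends of each edge, and independent Poisson clocks. From every initial state the position error becomes $O(h^2)$, in expectation in the random case. No law with the same sampling instants attains a better worst-case order, even with exact relative positions.

Several ingredients are borrowed. The edgewise relay of projected errors, and its estimate through the target bearing Laplacian, were used for single integrators in \cite{Nguyen}; see also \cite{Trinh}. Binary information has been used for cyclic bearing formations \cite{Zhao14} and for strictly passive agents \cite{JDP}. Our law resembles the twisting algorithm, whose $O(h^2)$ sampling accuracy is classical \cite{Levant}, and sign-only second-order sliding modes for a single output are studied in \cite{EP}. The filter is related to momentum observers \cite{DLM}. The analysis adapts strict Lyapunov functions for twisting \cite{SFM}, normalized cross terms \cite{WRK}, perturbed Lyapunov functions \cite{Kushner} and exponential drift bounds \cite{Hajek}.

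\begin{table}[!t]
\centering
\caption{Communication-free tracking of leaders with unknown time-varying velocity}\label{tab}
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Followers & Data per neighbor & Initial states & Position error\\ \midrule
\cite{Nguyen} & single integrators & bearing & collisions excluded by assumption & tends to zero\\
\cite{SLF} & EL, known regressor & bearing and rate & near the target & residual\\
\cite{SLF2} & planar double integrators & bearing and rate & collisions excluded by assumption & residual\\
Theorem~\ref{thm:main} & EL, known bounds & $d-1$ signs & all (point agents) & zero in finite time\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:main} contains the law and its analysis. Section~\ref{sec:example} works out an example, and Section~\ref{sec:con} lists what remains open.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $1$-norm, and $a_+=\max\{a,0\}$. The function $\sgn$ acts componentwise, with $\sgn0=0$. Relations involving time derivatives hold almost everywhere.

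\section{Preliminaries and Problem Statement}\label{sec:pre}
\subsection{Model and Dynamics}
There are $n_l$ leaders and $n_f=n-n_l$ followers, with positions $p_i\in\mathbb R^d$, $d\ge2$, and velocities $v_i=\dot p_i$. They obey
\begin{equation}\label{eq:model}
v_i=v_r(t)\quad(i\le n_l),\qquad M_i(p_i)\dot v_i+C_i(p_i,v_i)v_i+G_i(t,p_i)=u_i\quad(i>n_l).
\end{equation}
Here $M_i$ is continuously differentiable and $C_i$ is continuous. The term $G_i$ collects gravity and disturbances, and is measurable in $t$ and continuous in $p_i$. These functions are unknown, and we assume the following properties.

\begin{myproperty}\label{p1}
$M_i$ is symmetric and $m_1I_d\le M_i\le m_2I_d$, with $m_1>0$.
\end{myproperty}
\begin{myproperty}\label{p2}
$\dot M_i-2C_i$ is skew symmetric; equivalently, $\dot M_i=C_i+C_i^T$.
\end{myproperty}
\begin{myproperty}\label{p3}
$\|C_i(p_i,v_i)\|\le c_c\|v_i\|$ and $\|G_i\|\le c_g$, with $c_c,c_g\ge0$.
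\end{myproperty}

Compared with \cite{SLF}, the bound on $G_i$ takes the place of a linear parameterization with known regressor.

\subsection{Graph Theory and Formation Configuration}
The sensing graph is undirected, with neighbor sets $\mathcal N_i$ and $m$ edges, each given an orientation. As in \cite{SLF}, vectors are expressed in frames with a common orientation. For edge $k$ from $i$ to $j$, let $e_k=p_j-p_i$ and $g_k=g_{ij}=e_k/\|e_k\|=-g_{ji}$. Let $R\in\mathbb R^{m\times n_f}$ consist of the follower columns of the incidence matrix, and put $\bar R=R\otimes I_d$.

The target $p^*(t)$ agrees with the leader positions, has constant bearings $g_k^*$ and translates with velocity $v_r$. With the follower variables stacked, the tracking errors are
\[
x=p_f-p_f^*,\qquad \tilde v=\dot x=v_f-\bar v_r,\qquad \bar v_r=\mathbf 1_{n_f}\otimes v_r .
\]
The follower block of the target bearing Laplacian is $\mathcal B_{ff}^*=\bar R^T\diag(I_d-g_k^*g_k^{*T})\bar R$. The desired bearings and the leaders determine $p_f^*$ exactly when $\mathcal B_{ff}^*\succ0$ \cite{ZZ2}.

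For each edge fix a matrix $Q_k=Q_{ij}=Q_{ji}\in\mathbb R^{d\times(d-1)}$ whose columns are an orthonormal basis of $(g_k^*)^\perp$. The \emph{binary bearing} of $j$ seen from $i$ is
\begin{equation}
s_{ij}=\sgn(Q_{ij}^Tg_{ij}),
\end{equation}
and we set $s_{ij}=0$ if $p_i=p_j$. Let $D=\diag(Q_k^T)\bar R$. Since $Q_k^Te_k^*=0$ and signs ignore positive factors, the binary bearings of the oriented edges stack to
\begin{equation}\label{eq:D}
s=\sgn(Dx),\qquad\text{where}\quad D^TD=\mathcal B_{ff}^* .
\end{equation}

\subsection{Nonsmooth Analysis}
Let $\SGN(y)$ be the subdifferential of $\|\cdot\|_1$ at $y$. The law below contains $s=\sgn(Dx)$ and unit vectors $\sigma_i=z_i/\|z_i\|$. A \emph{solution} is a locally absolutely continuous trajectory of the inclusion in which $s\in\SGN(Dx)$, and in which $\sigma_i$ ranges over the closed unit ball when $z_i=0$. Solutions exist and can be continued while they are bounded, and every Filippov solution is one of them \cite{Filippov}. They need not be unique, and our statements cover all of them. They remain defined when agents coincide.

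\begin{lem}\label{lem:chain}
Let $\Psi$ be finite and convex, and let $y(\cdot)$ be locally absolutely continuous. For almost every $t$, one has $\frac{d}{dt}\Psi(y(t))=\xi^T\dot y(t)$ for all $\xi\in\partial\Psi(y(t))$.
\end{lem}

\textit{Proof:} Take a time $t$ at which $y$ and $\Psi\circ y$ are differentiable. The function $\tau\mapsto\Psi(y(\tau))-\xi^Ty(\tau)$ has a minimum at $t$. \hfill$\blacksquare$

\subsection{Problem Statement}
\begin{assum}\label{a1}
$\mathcal B_{ff}^*\succ0$. We write $\lambda=\lambda_{\min}(\mathcal B_{ff}^*)^{1/2}$.
\end{assum}
\begin{assum}\label{a2}
$v_r$ is Lipschitz, $\|v_r\|\le\delta_v$ and $\|\dot v_r\|\le\delta_a$, where $\delta_v>0$.
\end{assum}

\textit{Problem:} Find a law for follower $i$ that uses only $\{s_{ij}\}_{j\in\mathcal N_i}$ and $v_i$, such that every solution satisfies $x(t)=\tilde v(t)=0$ after a finite time.

\section{Main Results}\label{sec:main}
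\subsection{Formation Tracking Control From Binary Bearings}
Follower $i$ has a filter state $z_i\in\mathbb R^d$, initialized arbitrarily, and applies
\begin{subequations}\label{eq:law}
\begin{align}
u_i&=f_i-\beta\sigma_i-k_v\dz(v_i), & f_i&=\gamma\sum_{j\in\mathcal N_i}Q_{ij}s_{ij},\\
\dot z_i&=u_i-\beta\sigma_i, & \sigma_i&=z_i/\|z_i\|.
\end{align}
\end{subequations}
The gains are $\gamma,\beta>0$ and $k_v\ge0$, and $\dz(v)=(1-\delta_v/\|v\|)_+v$ with $\dz(0)=0$. The state $z_i$ stands in for the unknown momentum error $M_i(v_i-v_r)$. The dead-zone term acts only when the follower is faster than $\delta_v$.

Define
\begin{equation}
\chi=\sqrt{m_2/m_1},\quad \nu=\sqrt{n_f}\,\delta_v,\quad \delta=\sqrt{n_f}\,(c_g+m_2\delta_a),\quad \varphi(\rho)=\delta+c_c(\rho+\nu)^2 .
\end{equation}
The gain conditions involve an auxiliary number $r>0$:
\begin{gather}
\beta\ge41\chi\varphi(r),\qquad \gamma\lambda\ge4k_vr+16\sqrt{n_f}\,\beta,\label{eq:G1}\\
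r\ge300\,n_f\chi^2\delta_v,\qquad k_v\ge\beta/\delta_v .\label{eq:G2}
\end{gather}
They can always be met by choosing $r,\beta,k_v,\gamma$ in this order. The numerical constants are conservative.

Let $M,C$ be the block-diagonal follower matrices, let $G,f,z,\sigma$ be the stacked vectors, and let $\phi=\col(\dz(v_i))$. Put
\[
\pi=M\tilde v,\qquad w=z-\pi,\qquad q=\|\tilde v\| .
\]
By Property~\ref{p2}, the closed loop is
\begin{equation}\label{eq:err}
\dot x=\tilde v,\qquad \dot\pi=f-k_v\phi-\beta\sigma+\Delta,\qquad \dot w=-\beta\sigma-\Delta,
\end{equation}
where $f=-\gamma D^Ts$ and $\Delta=C^T\tilde v-C\bar v_r-G-M\dot{\bar v}_r$. Property~\ref{p3} gives
\begin{equation}\label{eq:Delta}
\|C\|\le c_c(q+\nu),\qquad\|\Delta\|\le\varphi(q).
\end{equation}
The map $\dz$ is the identity minus the projection onto the ball of radius $\delta_v$. It is therefore monotone and $1$-Lipschitz, and it vanishes at $v_r$. Hence
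\begin{equation}\label{eq:dz}
\tilde v^T\phi\ge0,\qquad\|\phi\|\le q,\qquad\|\phi-\tilde v\|\le2\nu .
\end{equation}

\subsection{Stability Analysis}
Properties~\ref{p1}--\ref{p3} and Assumptions~\ref{a1}--\ref{a2} are in force unless stated otherwise. The first lemma holds at every configuration, rigid or not, and so removes (C2).

\begin{lem}\label{lem:pot}
Along every solution, $\Phi(x)=\gamma\|Dx\|_1$ satisfies
\begin{equation}\label{eq:pot}
\Phi\ge\gamma\lambda\|x\|,\qquad x^Tf\le-\Phi,\qquad\dot\Phi=-\tilde v^Tf .
\end{equation}
\end{lem}

\textit{Proof:} The first relation follows from $\|Dx\|_1\ge\|Dx\|$ and \eqref{eq:D}. The others follow from $-f\in\partial\Phi(x)$, $\Phi(0)=0$ and Lemma~\ref{lem:chain}. \hfill$\blacksquare$

Let $F=\gamma\sqrt{d-1}\max_i|\mathcal N_i|+\beta+c_g$, and let $v_0=\delta_v+2F/k_v$ when $k_v>0$. The \emph{saturated law} is \eqref{eq:law} with $\dz(v_i)$ replaced by its projection onto the ball of radius $\chi v_0$.

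\begin{lem}\label{lem:speed}
Let each $f_i$ in \eqref{eq:law} be any measurable signal with $\|f_i\|\le F-\beta-c_g$. Then solutions exist for all $t\ge0$, and on bounded intervals they are bounded uniformly in these signals and in the leader motion. If $k_v>0$, then $\|v_i(t)\|\le\chi v_0$ for $t\ge T_0:=m_2\|v_f(0)\|/F$. The same holds for the saturated law.
\end{lem}

\textit{Proof:} See Appendix~\ref{app:speed}.

Write $|\xi|_*=(\xi^TM^{-1}\xi)^{1/2}$, and define the energy
\begin{equation}
V=\Phi+K,\qquad K=\tfrac12|\pi|_*^2+\tfrac12|w|_*^2 .
\end{equation}

\begin{prop}\label{prop:local}
Let \eqref{eq:G1} hold, with $k_v\ge0$. If $V(t_0)\le m_1r^2/3$, then $V(t)=0$ for all $t\ge t_0+14\sqrt{m_2V(t_0)}/\beta$.
\end{prop}

\textit{Proof:} Let $b=\beta/\sqrt{m_2}$, and consider
\begin{equation}
W=2V^{3/2}+bX,\qquad X=x^T(\pi+2w).
\end{equation}
We have $\|\pi+2w\|\le\sqrt{10m_2K}$, and $\|x\|\le\Phi/(16\beta)$ by \eqref{eq:G1} and \eqref{eq:pot}. Thus
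\begin{equation}\label{eq:Wb}
b|X|\le\tfrac15V^{3/2},\qquad \tfrac95V^{3/2}\le W\le\tfrac{11}5V^{3/2}.
\end{equation}

Suppose that $V\le m_1r^2/2$. Put $\omega=M^{-1}w$ and $\rho=\sqrt{2K/m_1}$, so that $q^2+\|\omega\|^2\le\rho^2\le r^2$. From \eqref{eq:err}, \eqref{eq:pot} and $\tilde v+\omega=M^{-1}z$,
\[
\dot V=-\beta\sigma^TM^{-1}z-k_v\tilde v^T\phi+(\tilde v-\omega)^T\Delta-\tilde v^TC\tilde v-\omega^TC\omega .
\]
The two terms $\beta\sigma$ in \eqref{eq:err} have combined into a dissipation in the known variable $z$. Indeed, $\sigma_i^TM_i^{-1}z_i\ge(z_i^TM_i^{-1}z_i/m_2)^{1/2}$ for each $i$, so the first term is at most $-b|z|_*$. The second is nonpositive by \eqref{eq:dz}. By \eqref{eq:Delta} and \eqref{eq:G1}, the remaining terms total at most
\[
(1+\sqrt2)\rho\,\varphi(r)\le\frac{2+\sqrt2}{41}\,b\sqrt K .
\]
Since $12(2+\sqrt2)<41$, it follows that
\begin{equation}\label{eq:dV}
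\dot V\le-b|z|_*+\tfrac b{12}\sqrt V .
\end{equation}

Next,
\[
\dot X=\tilde v^T(\pi+2w)+x^Tf-x^T(k_v\phi+3\beta\sigma+\Delta).
\]
Expanding $z=\pi+w$ gives
\[
\tilde v^T(\pi+2w)=-K+\tfrac12z^TM^{-1}(3\pi+w)\le-K+\sqrt{5K}\,|z|_* .
\]
Also $\|k_v\phi+3\beta\sigma+\Delta\|\le k_vr+4\sqrt{n_f}\beta\le\gamma\lambda/4$. By \eqref{eq:pot}, the last two terms of $\dot X$ total at most $-3\Phi/4$. Therefore
\begin{equation}\label{eq:dX}
\dot X\le-\tfrac34V+3\sqrt V|z|_* .
\end{equation}
In $\dot W=3\sqrt V\dot V+b\dot X$ the terms in $|z|_*$ cancel, which leaves
\[
\dot W\le-\tfrac b2V\qquad\text{whenever }V\le m_1r^2/2 .
\]

As long as this condition holds, \eqref{eq:Wb} gives $V(t)\le(11/9)^{2/3}V(t_0)\le0.4\,m_1r^2$. By continuity it holds for all $t\ge t_0$. While $W>0$ we then have $\frac d{dt}W^{1/3}\le-\frac b6(5/11)^{2/3}$. So $W$ reaches zero within time $\frac{66}{5}\sqrt{V(t_0)}/b$ and stays there. \hfill$\blacksquare$

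\begin{thm}\label{thm:main}
Consider \eqref{eq:model} with Properties~\ref{p1}--\ref{p3}, on an undirected graph, under Assumptions~\ref{a1}--\ref{a2}. Apply \eqref{eq:law} with gains satisfying \eqref{eq:G1} and \eqref{eq:G2}. The following hold for every initial state and every solution.

(i) $x(t)=0$, $\tilde v(t)=0$ and $z(t)=0$ for all $t\ge T$, where
\begin{equation}\label{eq:T}
T=\frac1\beta\Bigl(\frac{H_0}{\delta_v}+4\|w(0)\|+10m_2r\Bigr),\qquad H_0=\Phi(x(0))+m_2\|\tilde v(0)\|^2 .
\end{equation}

(ii) $\Phi(x(t))\le H_0+720\,n_fm_2\delta_v^2$ for all $t\ge0$. In particular, no two agents collide, whether or not they are neighbors, if
\begin{equation}\label{eq:safe}
\|Dx(0)\|_1+\frac{m_2}\gamma\bigl(\|\tilde v(0)\|^2+720\,n_f\delta_v^2\bigr)<\frac\lambda{\sqrt2}\min_{i\ne j}\|p_i^*-p_j^*\| .
\end{equation}

(iii) Under the saturated law, $x$, $\tilde v$ and $z$ still vanish after a finite time, and $\|u_i(t)\|\le(1+2\chi)F+\chi k_v\delta_v$ for all $t\ge0$.
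\end{thm}

\textit{Proof:} We show that every solution enters the region of Proposition~\ref{prop:local}. The mechanical state is bounded first, and the filter state afterwards. Put $\ell=3\nu$ and $r_0=4m_2\ell/k_v$. Conditions \eqref{eq:G1} and \eqref{eq:G2} give $r\ge100\chi^2\ell$ and $\varphi(\ell)\le\beta/41\le k_v\ell/100$. Consequently
\begin{equation}\label{eq:small}
\varphi(0)\le\frac{k_v\ell}{100},\qquad c_c(\ell+\nu)\le\frac{k_v}{100},\qquad\gamma\lambda>12k_v\ell .
\end{equation}

\emph{Step 1: the mechanical state.} Define
\[
\psi=\frac{x}{\max\{r_0,\|x\|\}},\qquad S=\frac{\Phi}{\max\{r_0,\|x\|\}},\qquad L=\Phi+\tfrac12|\pi|_*^2+\ell\psi^T\pi .
\]
The vector $\psi$ is the projection of $x/r_0$ onto the unit ball, so $\|\psi\|\le1$ and $\|\dot\psi\|\le q/r_0$. Young's inequality gives
\begin{equation}\label{eq:Lb}
\Phi+\tfrac14|\pi|_*^2-m_2\ell^2\le L\le\Phi+m_2q^2+\tfrac12m_2\ell^2 .
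\end{equation}
By \eqref{eq:G2} and \eqref{eq:dz}, $k_v\phi+\beta\sigma$ differs from $k_v\tilde v$ by at most $2k_v\nu+\sqrt{n_f}\beta\le k_v\ell$. Moreover,
\[
\tilde v^T\Delta-\tilde v^TC\tilde v=-\tilde v^T(C\bar v_r+G+M\dot{\bar v}_r)\le c_c\nu q^2+\varphi(0)q .
\]
Using \eqref{eq:err} and \eqref{eq:pot}, we obtain
\begin{align*}
\tfrac d{dt}\bigl(\Phi+\tfrac12|\pi|_*^2\bigr)&\le-k_vq^2+k_v\ell q+c_c\nu q^2+\varphi(0)q,\\
\ell\tfrac d{dt}(\psi^T\pi)&\le\tfrac{k_v}4q^2-\ell S+\ell\bigl(k_vq+k_v\ell+\varphi(q)\bigr).
\end{align*}
Add these, insert $\varphi(q)=\varphi(0)+2c_c\nu q+c_cq^2$, and apply \eqref{eq:small}. The result is
\begin{equation}\label{eq:dL}
\dot L\le-\tfrac{k_v}2q^2+3k_v\ell q+2k_v\ell^2-\ell S\le-\tfrac{k_v}4q^2-\ell S+11k_v\ell^2 .
\end{equation}

Suppose the last expression exceeds $-k_v\ell^2$. Then $q^2<48\ell^2$ and $S<12k_v\ell<\gamma\lambda$. By \eqref{eq:pot} this forces $\|x\|<r_0$, so $\Phi=r_0S<48m_2\ell^2$. It follows that $L\le(48+24+7)m_2\ell^2$. We have proved
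\begin{equation}\label{eq:A}
L>79m_2\ell^2\ \Longrightarrow\ \text{the right side of \eqref{eq:dL} is at most }-k_v\ell^2 .
\end{equation}
Hence $L(t)\le\max\{L(0)-k_v\ell^2t,\,79m_2\ell^2\}$. With \eqref{eq:Lb}, this gives $\Phi\le H_0+80m_2\ell^2$, which is the bound in (ii). The claim about collisions follows from $\|p_i-p_j\|\ge\|p_i^*-p_j^*\|-\sqrt2\,\Phi/(\gamma\lambda)$.

\emph{Step 2: the filter state.} Suppose that $L\le80m_2\ell^2$. By \eqref{eq:Lb},
\[
\Phi+\tfrac12|\pi|_*^2\le162m_2\ell^2,\qquad\|\pi\|\le18m_2\ell,\qquad q\le18\chi\ell\le r .
\]
In particular $\|\Delta\|\le\beta/41$. Also $w^T\sigma\ge\|z\|-\sqrt{n_f}\|\pi\|\ge\|w\|-2\sqrt{n_f}\|\pi\|$. This is at least $\|w\|/2$ when $\|w\|\ge\bar w:=72\sqrt{n_f}\,m_2\ell$. The last equation of \eqref{eq:err} therefore yields
\begin{equation}\label{eq:B}
L\le80m_2\ell^2,\ \ \|w\|>\bar w\ \Longrightarrow\ \tfrac d{dt}\|w\|\le-\beta/4 .
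\end{equation}
If instead $\|w\|\le\bar w$, then
\[
V\le162m_2\ell^2+\frac{\bar w^2}{2m_1}\le2754\,n_f\chi^4m_1\ell^2=24786\,m_1(n_f\chi^2\delta_v)^2 .
\]
By \eqref{eq:G2},
\begin{equation}\label{eq:C}
L\le80m_2\ell^2,\ \ \|w\|\le\bar w\ \Longrightarrow\ V\le m_1r^2/3 .
\end{equation}

\emph{Step 3: the settling time.} Step~1 gives $L\le79m_2\ell^2$ for $t\ge T_1:=(L(0)+m_2\ell^2)/(k_v\ell^2)$. Integrating \eqref{eq:dL} and using $L\ge-m_2\ell^2$ gives $\int_0^{T_1}q^2dt\le48\ell^2T_1$. By Minkowski's inequality, $\int_0^{T_1}\varphi(q)\,dt\le\varphi(7\ell)T_1\le\beta T_1$. Thus
\[
\|w(T_1)\|\le\|w(0)\|+2\sqrt{n_f}\,\beta T_1 .
\]
By \eqref{eq:B} and \eqref{eq:C}, $V\le m_1r^2/3$ at the time $9\sqrt{n_f}\,T_1+4\|w(0)\|/\beta$. From \eqref{eq:Lb} and \eqref{eq:G2},
\[
9\sqrt{n_f}\,T_1\le\frac{H_0}{\beta\delta_v}+\frac{27\sqrt{n_f}\,m_2\delta_v}{2\beta}\le\frac{H_0}{\beta\delta_v}+\frac{m_2r}{\beta}.
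\]
Proposition~\ref{prop:local} adds at most $14\sqrt{m_1m_2/3}\,r/\beta\le9m_2r/\beta$. This proves (i).

For (iii), Lemma~\ref{lem:speed} shows that the saturation is inactive after $T_0$, so (i) applies from that time. The input bound is $\|u_i\|\le F+k_v\chi v_0$. \hfill$\blacksquare$

\begin{rem}
The proof uses only \eqref{eq:pot} and the boundedness of $f$. One may therefore keep just $dn_f$ linearly independent rows of $D$, with $\lambda$ the least singular value of the resulting matrix. The whole network then uses $dn_f$ distinct signs.
\end{rem}

\begin{rem}
If full bearings are available, the collision-free region of \cite{SLF} can also be retained. Add $k_p\sum_j(g_{ij}-g_{ij}^*)$ to $f_i$, and add $k_p\Psi$ to $\Phi$, where $\Psi=\sum_k(\|e_k\|-g_k^{*T}e_k)$ is the potential of \cite{ZLD}. It is convex, nonnegative and zero at $x=0$, so \eqref{eq:pot} persists. Part (ii) then gives $\Psi(x(t))\le\Psi(x(0))+O(1/k_p)$. The initial condition of \cite[Theorem~1]{SLF} places $x(0)$ in an open sublevel set of $\Psi$ in which no neighbors coincide \cite[Appendices A and B]{SLF}. For large $k_p$ the solution remains in that set.
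\end{rem}

The next two corollaries reduce the required information further.

\begin{cor}\label{cor:novel}
Suppose that $C_i\equiv0$, so that the unknown inertia matrices are constant. Take $k_v=0$, $\beta>0$ with $\beta\ge41\chi\delta$, and $\gamma\lambda\ge16\sqrt{n_f}\beta$. Then \eqref{eq:law} uses the binary bearings alone, and every solution has $x(t)=\tilde v(t)=0$ for $t\ge14\sqrt{m_2V(0)}/\beta$. The bound on $\|v_r\|$ is not needed.
\end{cor}

\textit{Proof:} Here $c_c=0$ and $\varphi\equiv\delta$, so \eqref{eq:G1} holds for every $r$, and $\delta_v$ does not enter Proposition~\ref{prop:local}. Choose $r$ with $m_1r^2\ge3V(0)$. \hfill$\blacksquare$

\begin{cor}\label{cor:unknown}
Let Properties~\ref{p1}--\ref{p3} and Assumptions~\ref{a1}--\ref{a2} hold with unknown constants. Fix times $0=t_1<t_2<\cdots$, common to all followers, with $t_{j+1}-t_j\ge1$. On $[t_j,t_{j+1})$ apply \eqref{eq:law} with $(\delta_v,k_v,\beta,\gamma)=(j,j^2,j^3,j^4)$. Then every solution has $x(t)=\tilde v(t)=0$ after a finite time.
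\end{cor}

\textit{Proof:} See Appendix~\ref{app:unknown}.

\subsection{Sampled Measurements}
We now turn to (C3). Replace $f_i$ in \eqref{eq:law} by a signal $\hat f_i$ formed from old readings. The filter and the dead-zone term still run in continuous time. Let $y_a$ be the components of $Dx$, and consider two models.

\textit{(S1) Shared readings:} $\hat f=-\gamma D^T\hat s$, where $\hat s$ is measurable and $\hat s_a(t)\in\SGN(y_a(t-\tau_a(t)))$ for some $0\le\tau_a(t)\le\min\{h,t\}$. Different edges may be read at different times, but the two ends of an edge use the same reading.

\textit{(S2) Independent clocks:} The followers have independent Poisson clocks of rate $1/h$. At time $0$ and at each tick of its own clock, follower $i$ sets $\hat f_i=\gamma\sum_jQ_{ij}s_{ij}$ and holds this value. The leader motion is deterministic, and solutions are required to be nonanticipating.

\begin{thm}\label{thm:sampled}
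Let the hypotheses of Theorem~\ref{thm:main} hold, with sampling (S1) or (S2). There are $h_0,c_0>0$, depending only on the gains, the graph, $D$ and the assumed bounds, with the following property. For each initial state there is a time $T'$, independent of $h$ and of the leader motion, such that every solution satisfies
\begin{equation}\label{eq:acc}
\mathbb E\exp\Bigl(\frac{\|x(t)\|^{1/2}+\|\tilde v(t)\|}{c_0h}\Bigr)\le2\qquad(0<h\le h_0,\ t\ge T').
\end{equation}
Under (S1) the expectation is omitted. Thus $\|x\|=O(h^2)$ and $\|\tilde v\|=O(h)$, pointwise under (S1) and in expectation under (S2).
\end{thm}

\textit{Proof:} See Appendix~\ref{app:sampled}.

\begin{rem}
Both orders are optimal when $\delta_a>0$. Consider any law whose followers learn about other agents only at sampling instants, even if they learn full states. Let $\delta_ah\le\delta_v$ and $t\ge h$. Keep the leaders at rest until $t-h$, and then accelerate them for time $h$ at rate $\delta_a$ in one of two opposite directions. If no sample falls in $(t-h,t)$, both motions admit the same follower trajectory up to $t$. At that time their targets differ by $\delta_ah^2$ in position and by $2\delta_ah$ in velocity. The worst-case errors are therefore at least $\delta_ah^2/2$ and $\delta_ah$. Such gaps recur under sampling with period $h$. Under (S2) the gap has probability $e^{-n_f}$, and the lower bounds hold in expectation with this factor.
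\end{rem}

\section{Analytical Example}\label{sec:example}
The following example can be checked by hand; no simulation is reported. Two leaders start at $(1,0)$ and $(0,1)$. One follower, with $M=I_2$, $C=0$ and $G=0$, has its target initially at the origin. Then $\mathcal B_{ff}^*=I_2$.

\subsection{Case 1: Damping by Bearing Rates}
Let the leaders be at rest. Apply the law of \cite{SLF} with relay gain $\gamma'>0$, exact parameter estimates, and zero initial velocity and auxiliary state. With $P_j=I_2-g_{3j}g_{3j}^T$, its relay term is the negative gradient in $v$ of $\gamma'\sum_j\|P_jv\|_1$. Near the target this norm is at least $\gamma'\|v\|/2$, so the Filippov set of the term at $v=0$ contains the ball of radius $\gamma'/2$. It can cancel the proportional term $k_p\sum_j(g_{3j}-g_{3j}^*)$ for all small $x$. Every position near the target is thus an equilibrium, and the residual error of that law cannot be removed by a sharper analysis.

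\subsection{Case 2: Damping by the Input Filter}
The two binary bearings give the quadrant of $x$. With $k_v=0$, law \eqref{eq:law} becomes
\[
u=-\gamma\sgn(x)-\beta z/\|z\|,\qquad\dot z=-\gamma\sgn(x)-2\beta z/\|z\| .
\]
For $\delta_a>0$, take $\beta=41\delta_a$, $\gamma=16\beta$ and $z(0)=0$. By Corollary~\ref{cor:novel}, tracking is exact after time $14(\gamma\|x(0)\|_1+\|\tilde v(0)\|^2)^{1/2}/\beta$. This holds for every initial position and velocity and every leader motion with $\|\dot v_r\|\le\delta_a$.

\section{Conclusion}\label{sec:con}
On an undirected graph with a localizable target, and under the stated bounds, binary bearings and each follower's own velocity suffice for exact tracking in finite time from every initial state. The damping comes from a filter of the input, so no rigidity is needed along the motion. The same law has the optimal order of accuracy under the two sampling models considered. The paper leaves open collision avoidance from arbitrary initial states, directed sensing, and deterministic sampling that differs between the two ends of an edge.

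\appendices
\section{Proof of Lemma~\ref{lem:speed}}\label{app:speed}
Let $\kappa_i=(v_i^TM_iv_i)^{1/2}$. The dead-zone term, saturated or not, is a nonnegative multiple of $v_i$. Let $\vartheta_i$ be its norm, including the factor $k_v$. Property~\ref{p2} gives
\[
\kappa_i\dot\kappa_i=v_i^T(u_i-G_i)\le(F-\vartheta_i)\|v_i\| .
\]
Hence $\dot\kappa_i\le F/\sqrt{m_1}$. So $v_i$ grows at most linearly, and $p_i$, $x$ and $z_i$ at most quadratically. This proves the first claim.

If $k_v>0$ and $\kappa_i>\sqrt{m_2}\,v_0$, then $\|v_i\|>v_0$, and $\vartheta_i\ge2F$ for both laws. In that case $\dot\kappa_i\le-F/\sqrt{m_2}$. Therefore $\kappa_i\le\sqrt{m_2}\,v_0$ for $t\ge T_0$, which gives $\|v_i\|\le\chi v_0$. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:unknown}}\label{app:unknown}
Solutions exist on every stage by Lemma~\ref{lem:speed}. For all large $j$ we have $\|v_r\|\le j$, and \eqref{eq:G1}--\eqref{eq:G2} hold with $r=300n_f\chi^2j$. Consider only these stages. On stage $j$, $\ell=3\sqrt{n_f}\,j$ and $r_0=12\sqrt{n_f}\,m_2/j$, so
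\[
L/\gamma=\|Dx\|_1+\tfrac12j^{-4}|\pi|_*^2+3\sqrt{n_f}\,j^{-3}\psi^T\pi .
\]
At $t_{j+1}$ the state is continuous and $\psi$ changes by at most $1/j$. Thus $L/\gamma$ increases there by at most
\[
-2(j+1)^{-5}|\pi|_*^2+O(j^{-4})|\pi|_*\le O(j^{-3}).
\]
Let $l_j$ be the value of $L/\gamma$ at the start of stage $j$. Since $k_v\ell^2/\gamma=9n_f$, \eqref{eq:A} gives
\[
l_{j+1}\le\max\{l_j-9n_f,\,O(j^{-2})\}+O(j^{-3}).
\]
Hence $l_j\le O(j^{-2})$ eventually. From then on, \eqref{eq:Lb} and \eqref{eq:A} give $\Phi=O(j^2)$, $q=O(j)$ and $\|\dot w\|=O(j^3)$ throughout stage $j$. They also give $L\le79m_2\ell^2$ after an initial part of length $O(j^{-2})$. By \eqref{eq:B},
\[
\|w(t_{j+1})\|\le\max\{\|w(t_j)\|+O(j)-j^3/8,\,O(j)\},
\]
so $\|w(t_j)\|=O(j)$ eventually. The time \eqref{eq:T}, computed from $t_j$, is then $O(j^{-2})<1$. Thus $V$ vanishes within some stage. Proposition~\ref{prop:local} keeps it at zero on all later stages. \hfill$\blacksquare$

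\section{Proof of Theorem~\ref{thm:sampled}}\label{app:sampled}
Throughout, $h\le1$ is small. The letter $c$ denotes positive constants that may change from line to line and depend only on the data listed in the theorem. We work on $t\ge t_0:=T_0+1$. By Lemma~\ref{lem:speed}, $q$, $\|\dot{\tilde v}\|$ and $\|\dot w\|$ are at most $c$ after $T_0$.

Put $f=-\gamma D^T\sgn(Dx)$ and $\tilde f=\hat f-f$. Relations \eqref{eq:pot} still hold, and the only change in \eqref{eq:err} is the term $\tilde f$ added to $\dot\pi$. The right sides of \eqref{eq:dV}, \eqref{eq:dX} and \eqref{eq:dL} therefore gain $\tilde v^T\tilde f$, $x^T\tilde f$ and $(\tilde v+\ell\psi)^T\tilde f$, respectively. Implications \eqref{eq:B} and \eqref{eq:C} are unchanged.

For a quantity $Z$ along a solution, define its drift by $\mathcal AZ=\dot Z$ under (S1). Under (S2), let $\mathcal AZ=\dot Z+h^{-1}\sum_iJ_iZ$, where $\dot Z$ is the derivative between ticks and $J_iZ$ is the jump that a tick of clock $i$ would cause. All quantities below are deterministically bounded on bounded intervals, so $Z-\int\mathcal AZ\,dt$ is a martingale under (S2). For smooth $\zeta$, Taylor's formula gives
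\begin{equation}\label{eq:taylor}
\mathcal A\zeta(Z)\le\zeta'(Z)\mathcal AZ+\frac{\bar\zeta}{2h}\sum_i(J_iZ)^2,
\end{equation}
where $\bar\zeta\ge0$ is an upper bound for $\zeta''$ over the range of the jumps. Under (S1) all jumps are zero.

\emph{Step 1: correctors.} We construct $\Gamma_1,\Gamma_2,\Gamma_3$ with $|\Gamma_1|\le chq$, $|\Gamma_2|\le ch\|x\|$, $|\Gamma_3|\le ch$ and
\begin{equation}\label{eq:corr}
\mathcal A\Gamma_1+\tilde v^T\tilde f\le ch,\qquad\mathcal A\Gamma_2+x^T\tilde f\le ch(q+h),\qquad\mathcal A\Gamma_3+\psi^T\tilde f\le ch .
\end{equation}

Under (S2), take $\Gamma_1=h\tilde v^T\hat f$, $\Gamma_2=hx^T\hat f$ and $\Gamma_3=h\psi^T\hat f$. Since $\sum_iJ_i\hat f=-\tilde f$, the three left sides equal $h\dot{\tilde v}^T\hat f$, $h\tilde v^T\hat f$ and $h\dot\psi^T\hat f$. These satisfy \eqref{eq:corr}.

Under (S1), take $\Gamma_1=\Phi(x-2h\tilde v)-\Phi(x)$ and $\Gamma_2=\Gamma_3=0$. Let $A>0$ bound all $|\ddot y_a|$ after $T_0$. If $\hat s_ay_a\ne|y_a|$, then $y_a$ has a zero in $[t-h,t]$, so $|y_a|\le h|\dot y_a|+Ah^2/2$. Since $x^T\tilde f=\gamma\sum_a(|y_a|-\hat s_ay_a)\ge0$ and $\psi^T\tilde f\le x^T\tilde f/r_0$, the last two inequalities follow. For the first, let $s_a'=\sgn(y_a-2h\dot y_a)$. Lemma~\ref{lem:chain} gives
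\[
\dot\Gamma_1+\tilde v^T\tilde f=\gamma\sum_a\bigl[(s_a'-\hat s_a)\dot y_a-2hs_a'\ddot y_a\bigr].
\]
Suppose $\dot y_a>Ah$. Either $s_a'=-1$, or $y_a\ge2h\dot y_a$. In the second case $y_a>0$ on $[t-h,t]$, so $\hat s_a=1$. In both cases $(s_a'-\hat s_a)\dot y_a\le0$. The case $\dot y_a<-Ah$ is symmetric. Every summand is therefore at most $4Ah$.

\emph{Step 2: the estimate near the target.} Put $\eta=\sqrt V+h$ and
\[
V_h=V+\Gamma_1+\Lambda h^2,\qquad W_h=2V_h^{3/2}+b(X+\Gamma_2).
\]
We have $|\Gamma_1|\le ch\sqrt V$ and $|\Gamma_2|\le chV$. By Young's inequality and \eqref{eq:Wb}, a large constant $\Lambda$ gives $V_h\ge(V+\Lambda h^2)/2$ and $W_h\ge0.3V^{3/2}+h^3$. Fix such a $\Lambda$. Then
\begin{equation}\label{eq:Wh}
|\sqrt{V_h}-\sqrt V|\le ch,\qquad|W_h-W|\le ch\eta^2,\qquad\eta^3/c\le W_h\le c\eta^3 .
\end{equation}
The jumps of $V_h$ are at most $ch\eta$. The remainder in \eqref{eq:taylor} for $2V_h^{3/2}$ is thus at most $ch\eta$. Combine \eqref{eq:dV}, \eqref{eq:dX}, \eqref{eq:corr} and \eqref{eq:Wh}, and use $|z|_*\le2\sqrt V$. This gives
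\begin{equation}\label{eq:AW}
\mathcal AW_h\le-\tfrac b2V+ch\eta\qquad\text{whenever }V\le m_1r^2/2 .
\end{equation}

\emph{Step 3: one function for the whole state space.} Let $\bar W=(m_1r^2)^{3/2}$. By \eqref{eq:Wb} and \eqref{eq:Wh}, for small $h$,
\[
V\le m_1r^2/3\ \Rightarrow\ W_h\le0.5\bar W,\qquad V\ge m_1r^2/2\ \Rightarrow\ W_h\ge0.6\bar W .
\]
Choose a smooth, concave, nondecreasing $\zeta_1$ with $\zeta_1(\tau)=\tau$ for $\tau^3\le0.5\bar W$ and $\zeta_1$ constant for $\tau^3\ge0.6\bar W$. Choose a smooth convex $\zeta_3$ that vanishes below $79.3m_2\ell^2$ and has slope $1$ above $79.7m_2\ell^2$. Define
\[
U_1=\zeta_1(W_h^{1/3}),\qquad U_2=(\|w\|-\bar w)_+,\qquad U_3=\zeta_3(L+\Gamma_1+\ell\Gamma_3).
\]
Each has jumps of size at most $ch$ and drift at most $c$. There are also constants $c_1,c_2>0$ for which the following hold.
\begin{itemize}
\item If $\sqrt V\ge c_2h$, then $\mathcal AU_1\le0$. If in addition $V\le m_1r^2/3$, then $\mathcal AU_1\le-c_1$. This follows from \eqref{eq:Wh}, \eqref{eq:AW} and the concavity of $U_1$ in $W_h$.
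\item If $L\le80m_2\ell^2$, then $\mathcal AU_2\le0$. If in addition $\|w\|>\bar w$, then $\mathcal AU_2\le-\beta/4$. This is \eqref{eq:B}.
\item Always $\mathcal AU_3\le ch$. If $L>80m_2\ell^2$, then $\mathcal AU_3\le-k_v\ell^2+ch$. This follows from \eqref{eq:A}, \eqref{eq:taylor} and \eqref{eq:corr}.
\end{itemize}
Let $U=U_1+U_2+NU_3$, where $Nk_v\ell^2$ exceeds the upper bound for $\mathcal AU_2$. By \eqref{eq:C}, at every time either $L>80m_2\ell^2$, or $L\le80m_2\ell^2$ and $\|w\|>\bar w$, or $L\le80m_2\ell^2$ and $V\le m_1r^2/3$. Hence, for small $h$ and some $c_3>0$,
\begin{equation}\label{eq:AU}
\mathcal AU\le-c_3\qquad\text{whenever }\sqrt V\ge c_2h .
\end{equation}
When $\sqrt V<c_2h$, we have $U_2=U_3=0$, $U\le ch$ and $\mathcal AU\le c$.

Moreover $\sqrt V\le cU$ everywhere. For $V\le m_1r^2/3$ this follows from \eqref{eq:Wh}. Otherwise $U_1\ge1/c$, while \eqref{eq:Lb} gives $\sqrt V\le c(1+U_2+U_3)$.

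\emph{Step 4: the exponential moment.} Let $Z=\exp(\theta U/h)$ with $0<\theta\le1$. The jumps of $U$ are at most $ch$, so \eqref{eq:taylor} gives $\mathcal AZ\le(\theta/h)Z(\mathcal AU+c\theta)$. Fix $\theta$ so that $c\theta\le c_3/2$. By \eqref{eq:AU} and the bounds that follow it,
\[
\mathcal AZ\le\frac{\theta c_3}{2h}(c-Z).
\]
By Lemma~\ref{lem:speed}, $U(t_0)$ has a deterministic bound $\bar U$ independent of $h$ and of the leader motion. Taking expectations and applying Gronwall's inequality, we obtain
\[
\mathbb EZ(t)\le c+\exp\Bigl(\frac\theta h\Bigl[\bar U-\frac{c_3}2(t-t_0)\Bigr]\Bigr)\le c+1\qquad\text{for }t\ge T':=t_0+2\bar U/c_3 .
\]
Finally, $\|x\|^{1/2}+\|\tilde v\|\le c\sqrt V\le cU$. Jensen's inequality gives \eqref{eq:acc} for a sufficiently large $c_0$. \hfill$\blacksquare$

\end{document}
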